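# Learning Convex Sets of Probability from Sub-sequences: A Converse Theorem for Finite Outcome Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative frequencies along finitely many sub-sequences of the data yield an estimate that asymptotically stays inside the convex set of distributions that generated the data. This paper extends that theorem of Cozman and Chrisman to countable collections satisfying a summability condition, and proves the converse. The outcome space is finite, and "nature" may choose each distribution after seeing the previous outcomes. In this setting, *every* set estimator with the asymptotic guarantee is matched by a sub-sequence estimator, up to an error that vanishes uniformly over all data. A finite sample version matches any set estimator that has error probability $\delta$, at the same $\delta$ and at all sample sizes, with loss $O(\log\log(1/\delta)/\log(1/\delta))$ for a fixed outcome space. This order is optimal among estimators that combine sub-sequences of prescribed lengths by a union bound.

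## 1 Introduction

This paper asks how much of a convex set of distributions can be learned from relative frequencies. Walley and Fine [16] estimated such a set from the fluctuations of the overall frequency. Cozman and Chrisman [3] used frequencies along a finite collection of sub-sequences. Their Finite Convex Learning Theorem says that the resulting lower envelope dominates the true one with asymptotic certainty. They left countable collections as an open problem and postponed finite samples.

Their stated aim was an estimate that keeps this guarantee and is as large as possible. A sufficient condition cannot settle that question, since some other statistic might reveal more than any collection of frequencies. Later work gives further guarantees for sub-sequences [5, 6, 7, 12], and shows that tests based on *betting* lose nothing [2, 9]. Frequencies have been regarded as weaker than bets since Ville [15]. We show that they nevertheless suffice for this estimation task.

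Throughout, the outcome space is finite and guarantees must hold when "nature" reacts to past outcomes. Our goals are:

1. To state the model and the estimation task (Sections 2 to 4).
2. To characterize all estimators with the asymptotic guarantee by means of countable collections of sub-sequences (Theorem 1).
3. To find exactly when the original estimator works for an infinite collection of rules that ignore the outcomes (Theorem 2).
4. To show that limiting frequencies along a fixed countable collection do not suffice (Theorem 3).
5. To prove a finite sample converse, with a loss of optimal order for union bounds over sub-sequences of prescribed lengths (Theorems 4 and 5).

The main contributions are the converses in Theorems 1 and 4 and the lower bound in Theorem 5. Section 7 compares them with earlier work.

## 2 Convex sets of distributions

Let $\Omega$ have $d$ elements, $2\le d<\infty$. A *credal set* $K$ is a nonempty closed convex set of distributions on $\Omega$, possibly a singleton. The upper expectation of a utility $u:\Omega\to\mathbb R$ is

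$$\overline E_K[u]=\max_{p\in K}E_p[u].$$

We work with upper expectations. Lower ones follow from $\underline E_K[u]=1-\overline E_K[1-u]$.

Fix a nonempty set $U$ of utilities, each with minimum $0$ and maximum $1$. If $U$ contains all such utilities, their upper expectations determine $K$. If $U$ consists of the indicators of nontrivial events, they determine the lower and upper envelopes. Write $\|\cdot\|$ for the maximum norm. Taking one element from each occupied cell of a grid gives a $\gamma$-net $U_\gamma\subseteq U$ with at most $\lceil1/\gamma\rceil^d$ elements.

For $u\in U$ and $0<a<1$, the credal set

$$H(u,a)=\{p:E_p[u]\le a\}$$

gives $u$ the upper expectation $a$. Logarithms are natural, $D(r\|p)$ is relative entropy, and $D(r\|K)=\min_{p\in K}D(r\|p)$.

## 3 Estimating a credal set

### 3.1 Data generation assumptions

A *$K$-source* assigns a member of $K$ to each finite string of outcomes. Given $x_1\dots x_{t-1}$, the outcome $x_t$ is drawn from the distribution assigned to that string. We write $P$ for the law of the sequence. Dependence on previous outcomes is allowed, as in [3, Section 4.1]. By convexity, random choices by "nature" produce no further laws.

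### 3.2 The estimation task

An *estimator* $T$ computes numbers $T_n(u)\in[0,1]$, $u\in U$, from $x_1\dots x_n$, subject to

$$|T_n(u)-T_n(v)|\le\|u-v\|. \tag{1}$$

The upper expectations of any estimated set of distributions satisfy (1). When $U$ consists of indicators, (1) is no restriction.

We call $T$ *sound* if, for every $K$, $u\in U$ and $\eta>0$,

$$\sup_{K\text{-sources}}P\big(T_n(u)>\overline E_K[u]+\eta\big)\longrightarrow0.$$

This is domination with asymptotic certainty. We call $T$ *$\delta$-valid* if, for every $K$, every $K$-source and every $u\in U$,

$$P\big(T_n(u)>\overline E_K[u]\text{ for some }n\big)\le\delta.$$

An estimator for a single sample size is covered by setting it to zero at other times. Under either guarantee larger estimates are better, since they exhibit more of $K$.

## 4 Cozman and Chrisman's estimator

A *selection rule* $s$ maps finite strings to $\{0,1\}$. It selects trial $t$ when $s(x_1\dots x_{t-1})=1$. Cozman and Chrisman take finitely many rules, each selecting infinitely many trials from every sequence. In our notation their estimate is the largest of the averages of $u$ over the trials selected so far.

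**Example 1** *Flip a fair coin and use all computable rules. At each time, some rule has selected exactly the heads. The estimated upper probability of heads is $1$ as soon as a head appears.*

A countable version therefore needs a condition. A *sample* is a pair $(s,m)$, with $m$ a positive integer. It is *complete* at time $n$ if $s$ has selected at least $m$ of the first $n$ trials. Then $r^{s,m}$ denotes the empirical distribution of the first $m$ selected outcomes. Given a countable set $S_n$ of samples for each $n$, define

$$R_n(u)=\max\{E_{r^{s,m}}[u]:(s,m)\in S_n\text{ is complete at time }n\}. \tag{2}$$

Empty maxima and suprema are zero. The corresponding set estimate is the convex hull of the empirical distributions. We call $(S_n)$ *sparse* if

$$\sum_{(s,m)\in S_n}e^{-\eta m}\longrightarrow0\qquad\text{for every }\eta>0.$$

**Example 2** *Take any rules $s_1,s_2,\dots$ and any $b_n\to\infty$. Then $S_n=\{(s_j,m):m\ge b_n+(\log j)^2\}$ is sparse.*

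For a finite collection as in [3], the least possible number of selections by time $n$ tends to infinity, by König's lemma. So for large $n$ their estimator is bounded by one of the form (2) with $(S_n)$ sparse. The same holds for Walley and Fine's estimator, which uses the rule that selects everything.

## 5 The countable learning theorem and its converse

We need three lemmas. The first is a standard combination of the method of types [4] with a supermartingale bound.

**Lemma 1** *For every $K$-source, sample $(s,m)$ and $c\ge0$, the probability that the sample is ever complete with $D(r^{s,m}\|K)\ge c$ is at most $(m+1)^de^{-mc}$.*

*Proof.* There are at most $(m+1)^d$ possible empirical distributions. Fix one, $\rho$. If $D(\rho\|K)=\infty$, convexity gives an outcome in the support of $\rho$ that has probability zero throughout $K$. Then $\rho$ almost surely does not occur.

Otherwise let $p^*$ attain $D(\rho\|K)$. Put $f=\rho/p^*$ on the support of $\rho$ and $f=0$ elsewhere. For $p\in K$, the derivative of $D(\rho\|\cdot)$ at $p^*$ toward $p$ is $1-E_p[f]$, so $E_p[f]\le1$. The running product of $f$ over the first $m$ selected outcomes is thus a nonnegative supermartingale starting at $1$. It reaches $e^{mD(\rho\|K)}$ if $r^{s,m}=\rho$. By the maximal inequality this has probability at most $e^{-mD(\rho\|K)}$. $\square$

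Let $u\in U$ and $a,\delta\in(0,1)$. A set $F$ of finite strings is *$\delta$-rare for $(u,a)$* if every $H(u,a)$-source produces an initial segment in $F$ with probability at most $\delta$. We write $L=\log(1/\delta)$.

The next lemma goes back to Ville [15]. More general versions are in [2, 9].

**Lemma 2** *If $F$ is $\delta$-rare for $(u,a)$, there are stakes $w_t=w(x_1\dots x_{t-1})\in[0,1]$ such that every $x_1\dots x_n\in F$ satisfies*

$$\prod_{t=1}^n\Big(1-w_t+w_t\frac{u(x_t)}a\Big)\ge e^L. \tag{3}$$

*Proof.* Let $V(\sigma)$ be the supremum, over $H(u,a)$-sources, of the probability that the string $\sigma$ followed by the source's output has an initial segment in $F$. Then $V\le\delta$ at the empty string and $V=1$ on $F$. Choosing nearly optimal sources after each next outcome shows that

$$\sum_yp(y)V(\sigma y)\le V(\sigma)\qquad\text{for all }p\in H(u,a).$$

Linear programming duality gives $\lambda\ge0$ with $V(\sigma y)\le V(\sigma)+\lambda(u(y)-a)$ for all $y$. An outcome with $u(y)=0$ shows that $\lambda a\le V(\sigma)$. Set $w(\sigma)=\lambda a/V(\sigma)$, or $0$ if $V(\sigma)=0$. Then

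$$V(\sigma y)\le V(\sigma)\big(1-w(\sigma)+w(\sigma)u(y)/a\big),$$

and iteration gives (3). $\square$

We turn stakes into sub-sequences by sorting them by size. Fix $\gamma\in(0,1)$ and put $q=1-\gamma$. For $k\ge0$, let $s_k$ select the trials with $q^{k+1}<w_t\le q^k$. On a given string, let $N_k$ be the number of these trials and $\bar u_k$ the average of $u$ over them (zero if there are none). Put

$$g_k=q^kN_k(\bar u_k-qa).$$

**Lemma 3** *On every string of $F$, the factors of (3) selected by $s_k$ have product at most $e^{g_k/a}$, and $\sum_kg_k\ge aL$. Moreover, some $k$ satisfies*

$$\bar u_k>a-\gamma\qquad\text{and}\qquad N_k\ge\tfrac12a\gamma L\,e^{\gamma k/2}.$$

*Proof.* A factor selected by $s_k$ has logarithm at most

$$w_t(u(x_t)-a)/a\le q^k(u(x_t)-qa)/a.$$

Trials with zero stake have factor $1$. This proves the first two claims.

The numbers $(1-\sqrt q)q^{k/2}$ sum to $1$, so some $k$ has $g_k\ge aL(1-\sqrt q)q^{k/2}>0$. For this $k$ we have $\bar u_k>qa\ge a-\gamma$. The bound on $N_k$ follows from $g_k\le q^kN_k$, $1-\sqrt q\ge\gamma/2$ and $q\le e^{-\gamma}$. $\square$

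Thus a small stake matters only if it is placed very often. This pays for the infinitely many rules $s_k$, with no dependence on the number of trials.

**Theorem 1 (Complete Convex Learning Theorem)** *Assume the model of Section 3, with $\Omega$ finite.*

*(a) If $(S_n)$ is sparse, then $R$ is sound. The guarantee holds simultaneously for all $u\in U$ and uniformly in $K$.*

*(b) An estimator $T$ is sound if and only if there are a sparse $(S_n)$ and numbers $\varepsilon_n\to0$ such that*

$$T_n(u)\le R_n(u)+\varepsilon_n\qquad\text{for all }n,\text{ all }x_1\dots x_n\text{ and all }u\in U.$$

*Proof.* (a) Suppose $E_r[u]>\overline E_K[u]+\eta$ for some $u\in U$. Pinsker's inequality gives $D(r\|K)\ge2\eta^2$. By Lemma 1,

$$P\big(R_n(u)>\overline E_K[u]+\eta\text{ for some }u\big)\le\sum_{(s,m)\in S_n}(m+1)^de^{-2\eta^2m}\le C\sum_{(s,m)\in S_n}e^{-\eta^2m},$$

where $C$ depends only on $d$ and $\eta$. The last sum tends to zero.

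(b) Sufficiency follows from (a). For necessity, fix an integer $i\ge2$ and put $\gamma=1/i$. For $v\in U_\gamma$ and $a\in\{\gamma,2\gamma,\dots,1-\gamma\}$, consider

$$F_{n,v,a}=\{x\in\Omega^n:T_n(v)>a+\gamma\}.$$

Apply soundness to the finitely many sets $H(v,a)$. There are positive $\delta_n\to0$ such that each $F_{n,v,a}$ is $\delta_n$-rare for $(v,a)$. Consider $n$ so large that $\delta_n<1$, and put $L_n=\log(1/\delta_n)$.

For each $(v,a)$, form the rules $s_k$ of Lemma 3. Let $S_n^i$ consist of all the resulting samples $(s_k,m)$ with $m\ge\frac12\gamma^2L_ne^{\gamma k/2}$. Then

$$\sum_{(s,m)\in S_n^i}e^{-\eta m}\le\frac{i\,|U_\gamma|}{1-e^{-\eta}}\sum_{k\ge0}\exp\big(-\tfrac12\eta\gamma^2L_ne^{\gamma k/2}\big)\longrightarrow0$$

by dominated convergence.

Let $R^i$ be the estimator (2) for these samples. If $T_n(v)>2\gamma$, choose the grid point $a$ with $a+\gamma<T_n(v)\le a+2\gamma$. Lemma 3 supplies a complete sample $(s_k,N_k)\in S_n^i$ on which the average of $v$ exceeds $a-\gamma$. Hence $T_n(v)\le R_n^i(v)+3\gamma$. This also holds if $T_n(v)\le2\gamma$. By (1), $T_n\le R^i_n+5/i$ on all of $U$.

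Finally choose $n_2<n_3<\cdots$ such that, for $n\ge n_i$, the set $S_n^i$ is defined and $\sum_{S_n^i}e^{-m/i}\le1/i$. For $n_i\le n<n_{i+1}$, set $S_n=S_n^i$ and $\varepsilon_n=5/i$. For $n<n_2$, set $S_n=\emptyset$ and $\varepsilon_n=1$. The sequence is sparse, since $e^{-\eta m}\le e^{-m/i}$ once $i\ge1/\eta$. $\square$

At time $n$ only finitely many values of a rule matter. So each rule can be taken computable, as required in [3]. We do not claim that $n\mapsto S_n$ is computable.

The samples must depend on $T$, because no sound estimator is largest. Indeed, let $T$ be sound for a coin. Soundness at the fair coin gives, for large $n$, a string with at least $n/3$ heads on which $T_n(\text{heads})\le0.6$. Selecting the positions of these heads defines a sparse sequence with $R_n(\text{heads})=1$ on that string.

The converse also needs a "nature" that can react to outcomes.

**Example 3** *Report the frequency of heads among the odd flips that are followed by a head, or $0$ if there are fewer than $\sqrt n$ such flips. If all biases are fixed in advance, this estimate has the asymptotic guarantee: condition on the even flips and apply Hoeffding's inequality. Now let "nature" use bias $0$ just after a tail on an odd flip, and bias $1/2$ otherwise. The estimate tends to $1$, so no sparse sequence matches it.*

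We next return to the original formula, with no restriction on sample lengths. A collection of rules that ignore the outcomes, of any cardinality, determines at time $n$ a family $\mathcal A_n$ of index sets. For such collections the open problem of [3] has an exact answer, in the style of Vapnik and Chervonenkis's entropy condition [14].

**Theorem 2** *Let $\mathcal A_n$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$, not depending on the data. Let $M_n(m,\theta)$ be the largest number of its $m$-element sets whose pairwise symmetric differences have more than $\theta m$ elements. The estimator*

$$T_n(u)=\max_{A\in\mathcal A_n}\frac1{|A|}\sum_{t\in A}u(x_t)$$

*is sound if and only if $\min_{A\in\mathcal A_n}|A|\to\infty$ and $\max_m m^{-1}\log M_n(m,\theta)\to0$ for every $\theta>0$. Here $m$ ranges over the sizes occurring in $\mathcal A_n$.*

*Proof.* Assume the conditions and fix $\theta$. Take a largest separated subfamily for each size. Viewed as samples, these sets form a sparse sequence, because eventually $M_n(m,\theta)\le e^{\eta m/2}$ for all $m$ and the least size diverges. Each $A\in\mathcal A_n$ differs from one of them, of the same size, in at most $\theta|A|$ elements. So $T_n\le R_n+\theta$. As $\theta$ is arbitrary, Theorem 1(a) gives soundness.

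Conversely, fix $u\in U$ and draw independently and uniformly from two outcomes with utilities $0$ and $1$. The $\xi_t=2u(x_t)-1$ are fair signs. Soundness and boundedness give

$$\alpha_n=E\max_{A\in\mathcal A_n}\Big(\frac1{|A|}\sum_{t\in A}\xi_t\Big)^+\longrightarrow0.$$

Since $\alpha_n\ge2^{-|A|}$ for every $A\in\mathcal A_n$, the least size diverges.

We now use Talagrand's Sudakov minoration for Bernoulli processes [13]. If $z_1,\dots,z_M$ have entries in $[-1,1]$ and pairwise Euclidean distances at least $\tau$, then

$$E\max_j\sum_t\xi_tz_{j,t}\ge c\min\{\tau\sqrt{\log M},\tau^2\},$$

with $c>0$ absolute. Applied to the indicators of separated $m$-element sets, this gives

$$\alpha_n\ge c\min\Big\{\sqrt{\theta\log M_n(m,\theta)/m},\ \theta\Big\}.$$

Once $\alpha_n<c\theta$, we get $m^{-1}\log M_n(m,\theta)\le\alpha_n^2/(c^2\theta)$ for all $m$. $\square$

The usual way to handle countably many rules is to take limiting frequencies along each rule and then collect the limits [5, 12, 17]. That construction cannot replace (2) in the converse. Let $\widehat K_n$ be the convex hull of the empirical distributions of all windows of at least $(\log n)^2$ consecutive trials among the first $n$. There are at most $n^2$ windows, so they form a sparse sequence.

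**Theorem 3** *For every countable set $S$ of selection rules, every credal set $K$ and every $p_0\in K$, there is a $K$-source under which, almost surely:*

*(a) $r^{s,m}\to p_0$ as $m\to\infty$, for every $s\in S$ that selects infinitely many trials;*

*(b) $\widehat K_n\to K$ in Hausdorff distance.*

*Proof.* List $S$ as $s_1,s_2,\dots$, adding rules if it is finite, and let $p_1,p_2,\dots$ be dense in $K$. Epoch $i$ consists of the trials in $[2^i,2^{i+1})$. Put $J=\lfloor\sqrt i\rfloor$ and $\ell_b=i^{5(J+1-b)}$ for $0\le b\le J+1$. For large $i$, consecutive blocks of lengths $\ell_0,\dots,\ell_J$ fit in the epoch. Cut each block into $i$ equal windows, which have length at least $i^4$.

Let $G_b$ be the set of $j\le J$ such that $s_j$ has selected at least $i^3\ell_b$ trials before block $b$ starts. For $b=J+1$, count up to the end of block $J$. In window $h$ of block $b$, "nature" uses $p_h$, unless the trial is selected by some $s_j$ with $j\le J$ and $j\notin G_b$. On those exceptional trials, and outside the blocks, it uses $p_0$. These choices depend only on the past.

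(a) Fix $j$, and let $N(n)$ count the selections of $s_j$ up to time $n$. In an epoch $i\ge j^2$, the rule can select a trial not drawn from $p_0$ only in a block with $j\in G_b$. If this has happened by time $n$, then $\ell_b\le N(n)/i^3$. There are at most $i$ blocks in the epoch. So, for any $I\ge j^2$, the number of selected trials not drawn from $p_0$ is at most

$$2^I+N(n)\sum_{i\ge I}i^{-2}.$$

Their proportion tends to zero if $N(n)\to\infty$. The strong law for bounded martingale differences, applied along the selected trials, gives (a).

(b) The $J+2$ sets $G_0\subseteq\dots\subseteq G_{J+1}$ lie in $\{1,\dots,J\}$, so $G_b=G_{b+1}$ for some $b\le J$. That block has at most $Ji^3\ell_{b+1}=J\ell_b/i^2$ exceptional trials. This is at most a fraction $i^{-1/2}$ of any of its windows.

Epoch $i$ has at most $i^2$ windows. By Azuma's inequality and the Borel–Cantelli lemma, the largest distance between a window's empirical distribution and the average of its trial distributions tends to zero almost surely. For $2^{i+1}\le n<2^{i+2}$, these windows are complete and longer than $(\log n)^2$. Hence $\widehat K_n$ contains points uniformly within $o(1)$ of $p_1,\dots,p_i$, and so of every point of $K$.

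For the other inclusion, fix $c>0$. By Lemma 1, the probability that some window used by $\widehat K_n$ has $D(r\|K)\ge c$ is $O(n^2e^{-c(\log n)^2/2})$, which is summable. Pinsker's inequality and the convexity of $K$ finish the proof. $\square$

## 6 The learning theorem for finite samples

Theorem 1 does not compare the error probabilities of $T$ and $R$. We now require the same bound for both.

A *plan* is a countable list of triples $(s_j,m_j,\delta_j)$ with $\delta_j>0$. Its *cost* is $\sum_j\delta_j$. When sample $j$ is complete, write $r_j=r^{s_j,m_j}$ and form

$$B_j=\Big\{p:m_jD(r_j\|p)\le\log\frac{(m_j+1)^d}{\delta_j}\Big\}.$$

If the cost is at most $1$, these sets are nonempty and compact. Define the estimator

$$Q_n(u)=\sup_{j\text{ complete at time }n}\ \min_{p\in B_j}E_p[u].$$

The idea of the converse is to read a stake as a probability of selecting the trial. The product (3) then becomes an exact average over sub-sequences. The difficulty is to remove this randomness at a cost that does not grow with the length of the data.

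**Lemma 4** *Suppose $L\ge400$, $d\le L/200$ and $3/L\le\varepsilon<a<1$. If $F$ is $\delta$-rare for $(u,a)$, there is a plan of cost at most*

$$e^{-L^2/4}+\delta L^{84+17d}e^{-2\varepsilon L}$$

*such that, on every string of $F$, some complete sample has $B_j\cap H(u,a-\varepsilon)=\emptyset$.*

*Proof.* Use Lemmas 2 and 3 with $\gamma=1/L$.

*Step 1: long sub-sequences.* Include each $(s_k,m)$ with $m\ge L^4(k+1)$, giving it $\delta_j=(m+1)^de^{-m/L^2}$. Each $m$ occurs for at most $m$ values of $k$. For $m\ge L^4$ we have $(d+1)\log(m+1)\le m/(2L^2)$. So these triples cost at most

$$\sum_{m\ge L^4}e^{-m/(2L^2)}\le4L^2e^{-L^2/2}\le e^{-L^2/4}.$$

Suppose a string has some $k$ with $N_k\ge L^4(k+1)$ and $\bar u_k\ge a-2\gamma$. Take $m=N_k$. For $p\in H(u,a-\varepsilon)$, Pinsker's inequality gives $mD(r^{s_k,m}\|p)\ge2m/L^2$, so $p\notin B_j$. Let $F'$ consist of the strings of $F$ with no such $k$.

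*Step 2: the other strings have short records.* Fix a string of $F'$. For each $k$, either $N_k<L^4(k+1)$ or $\bar u_k-qa<-\gamma$. In both cases

$$g_k\le q^k\big(2L^4(k+1)-\gamma N_k\big). \tag{4}$$

Since $\sum_kg_k\ge0$ and $\sum_k(k+1)q^k=L^2$, it follows that $\sum_kq^kN_k\le2L^7$.

Put $\kappa=\lceil8L\log L\rceil$, so that $L^{-9}\le q^\kappa\le L^{-8}$. Call a trial *large* if $w_t>q^\kappa$, that is, if it is selected by some $s_k$ with $k<\kappa$. The string has at most $N=\lfloor2L^{16}\rfloor$ large trials. By (4) and $1/a\le L$,

$$\sum_{k\ge\kappa}\frac{g_k}a\le2L^5q^\kappa(\kappa L+L^2)\le\frac{16\log L+4}{L}\le1.$$

So the large trials contribute at least $e^{L-1}$ to the product (3).

Round each large stake down to a multiple $w'_t$ of $L^{-26}$. Then $(1-L^{-17})w_t\le w'_t\le w_t$, so each factor keeps at least a fraction $1-L^{-17}$ of its value. As $(1-L^{-17})^N\ge1-2/L\ge e^{-1}$,

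$$\prod_{t\text{ large}}\Big(1-w'_t+w'_t\frac{u(x_t)}a\Big)\ge e^{L-2}. \tag{5}$$

The *record* of the string is the ordered list of pairs $(w'_t,x_t)$ at its large trials, without the times $t$. A record has at most $N$ entries, each with at most $dL^{26}$ possible values. Hence the number of records is at most $L^{27N}<\exp(L^{17})$.

*Step 3: rules that serve every record.* For $\xi\in[0,1]^N$, let $s_\xi$ select the $i$th large trial if $i\le N$ and $\xi_i$ is below its rounded stake. It selects nothing else. For each fixed $\xi$, this is a deterministic selection rule.

On a string of $F'$, let $m$ be the number of trials selected by $s_\xi$, and let $Z$ be the product of $u(x_t)/a$ over them. Both depend only on $\xi$ and the record. For uniformly random $\xi$, the expectation of $Z$ is the product in (5). Therefore

$$E\big[Z\,\mathbf 1\{Z\ge e^{L-3}\}\big]\ge e^{L-2}-e^{L-3}\ge e^{L-3}.$$

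When $Z\ge e^{L-3}$, the integers $m$ and $h=\lfloor\log Z\rfloor$ satisfy

$$1\le m\le N,\qquad L-4<h\le m\log(1/a). \tag{6}$$

At most $N^2\log L\le L^{33}$ pairs satisfy (6), and $Z<e^{h+1}$. So for each record some such pair $(m,h)$ occurs with probability at least $e^{L-4-h}L^{-33}$. Assign one such pair to the record.

For each pair in (6), draw $\lceil e^{h+4-L}L^{50}\rceil$ independent vectors $\xi$. For a given record, the probability that none of the vectors drawn for its pair produces that pair is at most $\exp(-L^{17})$. By the count of records, some choice of vectors succeeds for all records. Fix such a choice.

For each vector $\xi$ drawn for $(m,h)$, include $(s_\xi,m)$ with $\delta_j=(m+1)^de^{-h-2\varepsilon L}$. These triples cost at most

$$L^{33}\cdot2e^{4-L}L^{50}(N+1)^de^{-2\varepsilon L}\le\delta L^{84+17d}e^{-2\varepsilon L}.$$

*Step 4: exclusion.* Take a string of $F'$ and a successful vector, with pair $(m,h)$ and empirical distribution $r$. Let $p\in H(u,a-\varepsilon)$ and $f=u/(a-\varepsilon)$. Since $E_p[f]\le1$, Jensen's inequality gives $D(r\|p)\ge E_r[\log f]$. Hence

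$$mD(r\|p)\ge\log Z+m\log\frac a{a-\varepsilon}\ge h+\frac{m\varepsilon}a.$$

By (6) and $a\log(1/a)\le1/e$, we have $m/a\ge eh>2L$. So $mD(r\|p)>h+2\varepsilon L$, which means $p\notin B_j$. $\square$

**Theorem 4 (Finite Sample Convex Learning Theorem)** *Assume the model of Section 3, with $|\Omega|=d$, and let $0<\delta\le1/10$.*

*(a) For every plan of cost at most $\delta$ and every $K$-source, with probability at least $1-\delta$, we have $Q_n(u)\le\overline E_K[u]$ for all $n$ and all $u\in U$.*

*(b) For every $\delta$-valid estimator $T$ there is a plan of cost at most $\delta$ such that, for all $n$, all $x_1\dots x_n$ and all $u\in U$,*

$$T_n(u)\le Q_n(u)+34\,d\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$

*Proof.* (a) By Lemma 1, sample $j$ is completed with $B_j\cap K=\emptyset$ with probability at most $\delta_j$. If $K$ meets $B_j$ for every completed sample, all the stated inequalities hold.

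(b) If $34d\log L\ge L$, the empty plan works. Otherwise $68\log L<L$ and $L\ge\log10$, which force $L>400$. It follows that $d\le L/200$.

Put $\gamma=1/L$ and $\varepsilon=33d(\log L)/L$. Consider each $v\in U_\gamma$ and each multiple $a$ of $\gamma$ in $(\varepsilon,1)$. The strings, of any length $n$, on which $T_n(v)>a$ form a $\delta$-rare set for $(v,a)$. Join the plans given by Lemma 4 for these at most $L^{2d+1}$ pairs. Since $(2d+1)\log L\le L$, the total cost is at most

$$L^{2d+1}e^{-L^2/4}+\delta L^{85-47d}\le e^{L-L^2/4}+\delta L^{-9}\le\delta.$$

If $T_n(v)>\varepsilon+\gamma$, let $a$ be the largest multiple of $\gamma$ strictly below $T_n(v)$. Then $\varepsilon<a<1$, and Lemma 4 gives $Q_n(v)>a-\varepsilon$. Thus $T_n(v)\le Q_n(v)+\varepsilon+\gamma$ in every case. By (1), the loss on $U$ is at most $\varepsilon+3\gamma\le34d(\log L)/L$. $\square$

The constant is not optimized, and the bound is informative only for very small $\delta$. For instance, if the error probability at sample size $n$ is $e^{-cn}$, sub-sequences keep the full exponent $c$ and lose only $O(d\log n/n)$ in the estimate.

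The order of the loss is not an artifact of the sets $B_j$. Fix $u\in U$. A *union bound estimator of cost $\delta$* has the form

$$\Phi_n=\sup_{j\text{ complete at time }n}\varphi_j(r_j),$$

for a plan of cost at most $\delta$. Here $\varphi_j$ is any function such that, for every $p$, the empirical distribution $r$ of $m_j$ independent draws from $p$ has $\varphi_j(r)>E_p[u]$ with probability at most $\delta_j$. This class includes $Q_n(u)$ and, for coins, combinations of exact binomial confidence bounds.

**Theorem 5** *There are absolute constants $c,\delta_0>0$ with the following property. For every $u\in U$ and $\delta\le\delta_0$, there are a $\delta$-valid estimator $T$ and a time $n$ such that every union bound estimator of cost $\delta$ satisfies, on some string of length $n$,*

$$\Phi_n\le T_n(u)-c\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$

*Proof.* Choose outcomes with utilities $1$ and $0$, and call them heads and tails. Put $\beta_k=2^{-5k}\binom{4k}k$, and let $k$ be least with $\frac32\beta_k\le\delta$. Since $\beta_k\ge\beta_{k-1}/32$, we have $\beta_k>\delta/48$. Since $2^{-5k}\le\beta_k\le2^{-k}$, the integer $k$ has the order of $L$. We take $\delta_0$ small, so $k$ is large.

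Put $n=5k$. Let $F\subseteq\Omega^n$ consist of the strings that start with $k$ heads and have at least $3k$ further heads. A fair coin gives $F$ probability

$$2^{-5k}\sum_{i\le k}\binom{4k}i\le\tfrac32\beta_k\le\delta,$$

because each term is at most a third of the next. By coupling, the same bound holds whenever every conditional probability of heads is at most $1/2$.

Define $T_n(v)=(1/2-\|v-u\|)^+$ on $F$, and $T=0$ on all other strings. An error requires both a string in $F$ and $\overline E_K[u]<1/2$. So $T$ is $\delta$-valid.

Put $\varepsilon=(\log k)/(100k)$ and $p=1/2-\varepsilon$. Suppose that $\Phi_n>p$ throughout $F$. Let $P$ be the law of independent flips with heads probability $p$. Let $F^*\subseteq F$ consist of the strings with $4k$ heads and $k$ tails. For large $k$,

$$P(F^*)\ge\beta_k(1-2\varepsilon)^{4k}\ge\beta_k k^{-1/10}\ge\frac{\delta}{48}k^{-1/10}. \tag{7}$$

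Let $C_j$ be the event that sample $j$ is complete at time $n$ with $\varphi_j(r_j)>p$. These events cover $F^*$. We bound $P(C_j\cap F^*)$, and may assume $m=m_j\le n$.

First suppose $n-m<\sqrt k$. On a string of $C_j\cap F^*$, the sample has $i$ heads, with $4k-\sqrt k<i\le4k$. By Stirling's formula, $m$ independent flips have exactly $i$ heads with probability

$$2^{-5k}(5^5/4^4)^ke^{o(k)},$$

uniformly over these $m$ and $i$. This probability must be at most $\delta_j$, and

$$\delta_j\le\delta<48\beta_k\le48\cdot2^{-5k}(4^4/3^3)^k.$$

As $5^5/4^4>4^4/3^3$, this is impossible for large $k$. So $C_j\cap F^*$ is empty.

Now suppose $n-m\ge\sqrt k$. Modify the rule so that it stops after $m$ selections, and selects all remaining trials whenever this is needed to reach $m$ by time $n$. The sample is unchanged on $C_j$. A string can be reconstructed from its selected and unselected parts. So splitting is a bijection from coin strings of length $n$ to pairs of coin strings of lengths $m$ and $n-m$, and it preserves the number of heads.

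The numbers $X$ and $Y$ of selected and unselected heads are therefore independent binomial variables. On $F^*$ we have $X+Y=4k$. The values of $X$ for which $\varphi_j>p$ have total probability at most $\delta_j$. Hence

$$P(C_j\cap F^*)\le\delta_j\max_iP(Y=i)\le C\delta_j(n-m)^{-1/2}\le C\delta_jk^{-1/4},$$

with $C$ absolute.

Summing over $j$ gives $P(F^*)\le C\delta k^{-1/4}$, which contradicts (7) for large $k$. So $\Phi_n\le T_n(u)-\varepsilon$ somewhere on $F$, and $\varepsilon$ has the order of $(\log L)/L$. $\square$

## 7 Comparison with other approaches

### 7.1 Frequencies along selection rules

Fierens and Fine [6] and Fierens, Rêgo and Fine [7] give finite sample guarantees for finite families of causal rules, and study which sources such families reveal or miss. Fröhlich and Williamson [8] revisit Walley and Fine's model and its estimation problem. Parts (a) of Theorems 1 and 4 belong to this line of work and use standard concentration arguments. We know of no earlier counterpart to parts (b), which quantify over all estimators.

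Countable collections of rules go back to Wald [17]. De Cooman and De Bock [5] bound limiting frequencies along all computable rules for interval forecasts. Persiau, De Bock and de Cooman [12] show that the resulting interval agrees with those defined by betting when the sequence is Martin-Löf random for a computable precise forecasting system. Our converses hold on every data string. Theorem 3, whose construction is in the spirit of Ville's counterexample [15], shows that no fixed countable collection of limiting frequencies can achieve this.

### 7.2 Betting and randomness deficiency

Clerico [2] and Kurečka et al. [9] prove that betting procedures form a complete class for testing constraints on conditional distributions. Those procedures use real-valued stakes and multiply evidence across trials. Their conclusion, in the form of Lemma 2, is our starting point. For estimating upper expectations, we reduce the class further: selections are deterministic, and each bound rests on the unweighted frequencies of one sub-sequence. Theorems 4 and 5 determine the order of the price of this reduction.

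The closest precedent for a converse based on frequencies is due to Muchnik and Semenov [11]. They relate the randomness deficiency per symbol of a finite binary string to violations of the law of large numbers along admissible sub-sequences, with a logarithmic factor between the two. Our results concern unknown convex sets, allow the evidence to be arbitrarily small compared with the length of the data, and preserve the error probability.

Two ingredients of Lemma 4 have precedents. Randomized strategies are used to imitate bets by Buss and Minnes [1]. Step 3 is a random rounding of a fractional cover, a standard device (compare Lovász [10]). Steps 1 and 2 make its cost independent of the sample size.

## 8 Conclusion

On a finite outcome space, and against a "nature" that can react to the past, the sound estimators are exactly those bounded by a sparse sub-sequence estimator up to a vanishing error. The approach of Cozman and Chrisman, extended in this way, therefore learns as much as any sound method. At error probability $\delta$, the worst-case price of using a union bound over samples of prescribed lengths has order $\log\log(1/\delta)/\log(1/\delta)$ for each fixed outcome space. We have not determined the best dependence on the number of outcomes, and we make no claim that the rules can be found efficiently.
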